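# The Price of Not Shuffling in Incremental Iterative Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical theory of multi-epoch gradient methods assumes that examples are visited in random order. We determine what is lost when they are not. For least squares in a Hilbert space, with source exponent $r\ge1/2$ and capacity exponent $b$, we find the best excess risk that $t$ epochs of the incremental gradient method can guarantee on $n$ examples, over all per-epoch step-size schedules and all averages of the iterates.

If the order may depend on the labels, this risk is of order $n^{-2r/(2r+b)}+t^{-2r/(r+1)}$, and a step-size fixed a priori is inconsistent. If the order depends only on the inputs and the model is well specified, every non-increasing schedule saturates at $r=1$. A warm-up moves this threshold to $r=2$, and no schedule moves it further. The upper and lower bounds match up to constants, except for a logarithm at $r=2$.

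## 1 Introduction

Large data sets are usually read in the order in which they are stored, and that order often carries information. Examples may be grouped by class, sorted by a covariate, or arranged by an adversary [24]. The standard advice is to shuffle them first [6]. We would like to know how much generalization depends on this advice, and whether a better step-size, averaging or early stopping can replace it.

Rosasco and Villa [22] began the statistical study of multiple epochs. They proved that cycling through an i.i.d. sample with a step-size fixed a priori is a regularization method, whose parameter is the number of epochs. They also asked what advantages it has over the batch method of [27]. Their main estimate is a martingale inequality along the cycle, so it needs the order to be independent of the data. Later analyses draw the indices with replacement [17, 21] or reshuffle them [26]. Arbitrary orders have been studied in optimization [19, 20, 23], where the criterion is the training error and the role of regularity and capacity is not seen.

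In this paper we keep the algorithm of [22], let the order depend on the sample, and compute the resulting trade-off between samples, epochs and risk. Two mechanisms appear.

- An order that depends on the labels turns noise into a bias proportional to the step-size. No schedule removes this bias. Reaching the minimax rate then takes polynomially more passes than batch gradient descent, for every $r$.
- An order that depends only on the inputs makes the well-conditioned part of the signal leak into ill-conditioned directions. The leak occurs at the beginning of training, so it is reduced by increasing the step-size over time, and not by decreasing it.

Section 2 gives the setting. Section 3 states and discusses the results and outlines the proofs, which are in Appendix A.

**Notation.** For a positive operator $A$ we write $A_\lambda=A+\lambda I$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. The letters $c,C$ denote positive constants that depend at most on $r$, and $\asymp$ is equality up to such constants.

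## 2 Setting and Assumptions

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space and $\rho$ a distribution on $\mathcal H\times\mathbb R$, with marginal $\rho_{\mathcal H}$. Given $n$ i.i.d. examples, we want to make the excess risk small:
$$\Delta(w)=\mathcal E(w)-\inf_{\mathcal H}\mathcal E,\qquad \mathcal E(w)=\int(\langle w,x\rangle-y)^2\,d\rho(x,y).$$
Define $S:\mathcal H\to L^2(\rho_{\mathcal H})$ by $Sw=\langle w,\cdot\rangle$, and set $T=S^*S$ and $L=SS^*$. Let $f_\rho$ be the regression function and $g_\rho$ its projection on the closure of the range of $S$. Then $\Delta(w)=\|Sw-g_\rho\|_\rho^2$. We fix the numerical constants in the assumptions to lighten the notation.

**Assumption 1.** Almost surely, $\|x\|\le1$ and $|y|\le1$.

**Assumption 2.** For some $r\ge1/2$ and $b\in\,]0,1]$, we have $g_\rho=L^rg$ with $\|g\|_\rho\le1$, and
$$\mathcal N(\lambda):=\operatorname{tr}(TT_\lambda^{-1})\le2\lambda^{-b}\qquad\text{for all }\lambda\in\,]0,1].$$

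**Assumption 3.** $f_\rho=g_\rho$.

The condition on $\mathcal N$ is automatic for $b=1$, which is the case treated in [22]. Under Assumption 2, the minimizer of $\mathcal E$ of least norm is $w^\dagger=T^{r-1/2}h$ with $\|h\|\le1$. We call $\mathcal P$ the set of distributions satisfying all three assumptions. The minimax rate under such conditions is $n^{-2r/(2r+b)}$ [5, 7].

### 2.1 Incremental iterations with a data-dependent order

An *order* is a measurable map $\pi$ from samples to permutations of $\{1,\dots,n\}$. It is *input-based* if it depends on the inputs only. We number the examples in the chosen order.

> Given $\gamma_0,\dots,\gamma_{t-1}\in[0,n]$, set $\hat w_0=0$. For $k=0,\dots,t-1$, let $\hat u_k^0=\hat w_k$,
> $$\hat u_k^i=\hat u_k^{i-1}-\frac{\gamma_k}{n}\big(\langle\hat u_k^{i-1},x_i\rangle-y_i\big)x_i,\quad i=1,\dots,n,\qquad \hat w_{k+1}=\hat u_k^n.$$

The method of [22] has a constant $\gamma_k=\gamma\le1$ and uses the sampling order. The larger range $[0,n]$ allows every step per example up to one.

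A *$t$-epoch scheme* is a deterministic choice of $(\gamma_k)$ and of convex weights on all the iterates $\hat u_k^i$. Its output $\hat w$ is the weighted average. This includes early stopping and uniform or tail averaging. Define
$$\mathfrak R_{\rm all}(n,t)=\inf_{\text{schemes}}\ \sup_{\rho\in\mathcal P}\ \sup_\pi\ \mathbb E\,\Delta(\hat w).$$
Let $\mathfrak R_{\rm in}(n,t)$ be the same quantity with $\pi$ input-based. Let $\mathfrak R_{\rm in}^{\downarrow}(n,t)$ be its version in which $(\gamma_k)$ must also be non-increasing.

We will use the following *warm-up schedule*. Given $J\ge0$ with $2^J\le t/16$, run stages $j=0,\dots,J$. Stage $j$ has $m_j$ epochs of step-size $\eta_j$, where
$$\varpi_j=(1+\min\{j,J-j\})^2,\qquad m_j=\Big\lceil\frac{t}{4\varpi_j}\Big\rceil,\qquad \eta_j=\frac{2^j}{m_j}.\tag{1}$$
We have $\sum_j m_j\le0.83\,t+J+1\le t$, and the remaining epochs have step-size zero. Since $\eta_j\le\frac14 2^{j-J}(1+J-j)^2$, we also have $\eta_j\le1$ and $\sum_j\eta_j\le3$.

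## 3 Early stopping without shuffling

We begin with consistency and then give rates.

**Theorem 3.1 (Consistency).** Run the iteration on $n$ examples with a constant step-size $\gamma(n)$.

1. Let Assumption 1 hold, and let $\Gamma(n)=\gamma(n)t(n)$ satisfy $\Gamma(n)\to\infty$ and $\Gamma(n)^3\log n/n\to0$. If $\gamma(n)\to0$, then $\max_\pi\Delta(\hat w_{t(n)})\to0$ almost surely.
2. There is a distribution in $\mathcal P$, supported on three points, with the following property. If $\gamma(n)\not\to0$ and the sample is sorted by increasing label, then almost surely
$$\limsup_{n\to\infty}\ \inf_w\Delta(w)>0,$$
where $w$ ranges over all convex combinations of iterates from all epochs.

Thus, on sorted data, no stopping rule makes a step-size fixed a priori consistent.

The next result bounds the risk and the iterates together, through the norm
$$\|w-w^\dagger\|_\lambda^2:=\|T_\lambda^{1/2}(w-w^\dagger)\|^2=\Delta(w)+\lambda\|w-w^\dagger\|^2.$$

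**Theorem 3.2 (Finite sample bounds).** Let Assumptions 1 and 2 hold. Let $n^{-1/(1+b)}\le\lambda\le1$ and $\Phi_\lambda^2=\lambda^{2r}+\lambda^{-b}/n$.

1. For a constant step-size $\gamma\le1$ with $\gamma t=1/\lambda$,
$$\mathbb E\max_\pi\|\hat w_t-w^\dagger\|_\lambda^2\le C\big(\Phi_\lambda^2+\gamma^2\big).$$
2. For the same step-size, if Assumption 3 holds and the order is input-based,
$$\mathbb E\|\hat w_t-w^\dagger\|_\lambda^2\le C\big(\Phi_\lambda^2+t^{-2}\big).$$
3. For the schedule (1) with $2^J=1/\lambda$, if Assumption 3 holds and the order is input-based,
$$\mathbb E\|\hat w_t-w^\dagger\|_\lambda^2\le C\big(\Phi_\lambda^2+\lambda^2t^{-2}\big).$$
When $r=2$, the last term is multiplied by $(J+1)^6$.

Our main result shows that these bounds cannot be improved by any scheme.

**Theorem 3.3 (Exact rates).** For $n\ge64$ and $t\ge1$,
$$\mathfrak R_{\rm all}(n,t)\asymp n^{-\frac{2r}{2r+b}}+t^{-\frac{2r}{r+1}},\tag{2}$$
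$$\mathfrak R_{\rm in}^{\downarrow}(n,t)\asymp n^{-\frac{2r}{2r+b}}+t^{-2\min\{r,1\}},\tag{3}$$
$$\mathfrak R_{\rm in}(n,t)\asymp n^{-\frac{2r}{2r+b}}+t^{-2\min\{r,2\}}+(nt^b)^{-\frac{2}{2+b}}.\tag{4}$$
When $r=2$, the upper bound in (4) has an extra factor $\log^6(2t)$. The rates (2) and (3) are attained by the last iterate with a constant step-size, and (4) by the last iterate with the schedule (1).

The terms that depend only on $t$ come from natural orders in the plane: sorting by label in (2), and sorting by one coordinate in (3) and (4). The last term of (4) matters only for $r>2$.

**Corollary 3.4 (Saturation).** Fix $\gamma\in\,]0,1]$ and $r\ge1$. For the best a priori number of epochs, the worst-case risk of $\hat w_t$ over $\mathcal P$ and input-based orders is of order $n^{-2/(2+b)}$, with constants depending on $r$ and $\gamma$.

This is the rate at which Tikhonov regularization saturates. Batch gradient descent has no such limit [2].

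### 3.1 Discussion

**Number of epochs.** Set $t_*=n^{1/(2r+b)}$. The table gives the number of passes that reaches the minimax rate. The first two rows are for comparison. The last three are necessary and sufficient up to constants, apart from the logarithm in the third row at $r=2$.

| Order | Method | Passes |
|---|---|---|
| sampling order | one averaged pass, $r\le1$ [9] | $1$ |
| any | batch gradient descent, $\gamma=1$ | $t_*$ |
| input-based | incremental, best schedule | $t_*^{\max\{1,r-1\}}$ |
| input-based | incremental, best non-increasing schedule | $t_*^{\max\{1,r\}}$ |
| any | incremental, best schedule | $t_*^{\,r+1}$ |

For $r=1/2$ and $b=1$, sorting by label raises the cost from one pass to $n^{3/4}$ passes, while the batch method needs $n^{1/2}$. In the worst case, therefore, the advantage of incremental over batch iterations is due entirely to the order.

For $r>1$, (3) and (4) give a polynomial separation between warm-up, a common heuristic [11], and every decaying schedule. This separation needs Assumption 3. Without it, sorting by one coordinate is as harmful as sorting by label (Remark A.5).

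**Related results.** It is classical that a constant step-size leads to a limit cycle [19]. For smooth convex finite sums in an arbitrary order, the training error after $t$ epochs is $O(t^{-2/3})$ [20]. This agrees with (2) at $r=1/2$.

The lower bounds of [8, 14, 23] are for constant step-sizes, a restriction recently pointed out for reshuffling in [16]. Ours hold for every per-epoch schedule. The bound $t^{-2r/(r+1)}$ holds even when the step-sizes and the weights are chosen after seeing the data. Recent sharp results such as [18] concern random permutations.

In inverse problems, rates for cyclic Kaczmarz-type methods under source conditions were obtained in [15]. Saturation of randomly sampled stochastic gradient, and its dependence on the initial step-size, is studied in [13]. We know of no earlier sharp learning rates for data-dependent orders.

**Borrowed ideas.** The triangular form of an epoch is the link between Kaczmarz and relaxation methods [4]. Stolz domains are a standard tool for products of projections [1]. Two nearly parallel inputs are the usual slow example for alternating projections, and appear in continual learning in [10]. Our bounds for the batch iteration follow [2, 5, 12].

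**Scope.** The rates are for the square loss and $r\ge1/2$. The step-size is constant within an epoch. Momentum and extrapolation with negative weights are not covered by the lower bounds.

### 3.2 Elements of the proof

Independence along the cycle is not available, so we compare $\hat w_t$ deterministically with the batch iterate $\hat v_t$, which does not depend on the order.

**STEP 1 (Proposition A.1).** For a constant step-size, $\hat w_t-\hat v_t$ is the ridge estimator fitted to a vector of artificial labels $U\mathbf y$. A resolvent estimate bounds $U$ uniformly over orders.

**STEP 2 (Proposition A.2).** Chain this comparison along the stages of the warm-up.

**STEP 3 (Lemma A.3).** Estimate the quantities that do not depend on the order, and derive Theorem 3.2.

**STEP 4 (Lemma A.4).** For a sample sorted by label, find a linear functional of the error that no step-size can decrease quickly.

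**STEP 5 (Lemmas A.6 and A.7).** For a sample sorted by input, write the error as a positive linear system and bound the leak from below. Then bound the variance from below.

**STEP 6.** Combine these estimates.

## Appendix A. Proofs

### A.1 Preliminary results

We use two standard facts.

**(P1)** [25, Lemma 2] Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le A$ and $\mathbb E\|\xi_i\|^2\le s^2$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2A\log(2/\delta)}n+s\sqrt{\frac{2\log(2/\delta)}n}.$$
We write $Z=O_*(a)$ if $(\mathbb E|Z|^q)^{1/q}\le C_qa$ for every $q\ge1$, with $C_q$ depending only on $q$ and $r$. The left side above is $O_*(A/n+s/\sqrt n)$. By Hölder's inequality, such bounds can be multiplied.

**(P2)** Let $A,A'$ be positive operators. For $\mu\in[0,1]$, $A\preceq A'$ implies $A^\mu\preceq A'^\mu$, and $\|A^\mu-A'^\mu\|\le\|A-A'\|^\mu$ [3, Chapters V and X]. For $\mu\ge1$ and compact $A,A'\preceq I$, expanding in the two eigenbases gives $\|A^\mu-A'^\mu\|_{HS}\le\mu\|A-A'\|_{HS}$.

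Give $\mathbb R^n$ the inner product $\langle a,a'\rangle_n=\frac1n\sum_ia_ia_i'$. Let
$$\hat Sw=(\langle w,x_i\rangle)_i,\qquad \hat T=\hat S^*\hat S,\qquad K=\hat S\hat S^*=(\langle x_i,x_j\rangle/n)_{ij},\qquad \mathbf y=(y_i)_i.$$
The batch iteration is $\hat v_0=0$, $\hat v_{k+1}=\hat v_k+\gamma_k\hat S^*(\mathbf y-\hat S\hat v_k)$. For $a\in\mathbb R^n$,
$$\|\hat T_\lambda^{1/2}\hat S^*K_\lambda^{-1}a\|^2=\langle KK_\lambda^{-1}a,a\rangle_n\le\|a\|_n^2.\tag{5}$$

### A.2 Proof of STEP 1

**Proposition A.1.** Let $\gamma\in\,]0,1]$, $m\ge1$ and $\lambda=1/(\gamma m)$. There is a matrix $W$, depending only on $\gamma$, $m$ and the ordered inputs, with the following properties. From any starting point $w$, the result of $m$ incremental epochs minus the result of $m$ batch steps is $-\hat S^*W(\mathbf y-\hat Sw)$. Moreover,
$$\|K_\lambda WK_\lambda\|\le C/m.$$
In particular, $\|K_\lambda W\|\le C\gamma$ and $\|W\|\le C\gamma/\lambda$.

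*Proof. Algebra.* Let $B$ be the strictly lower triangular part of $K$, and let $M=(I+\gamma B)^{-1}$. The Frobenius norm of $B$ is at most $2^{-1/2}$. Hence $\|M^{-1}\|\le2$ and $\|I-M\|\le3\gamma$.

In an epoch started at $w$, the residuals $a_i=y_i-\langle u^{i-1},x_i\rangle$ satisfy $(I+\gamma B)a=\mathbf y-\hat Sw$. So the epoch ends at $w+\gamma\hat S^*M(\mathbf y-\hat Sw)$, and it multiplies $\mathbf y-\hat Sw$ by $R=I-\gamma KM$.

Put $Q=I-\gamma K$. Subtracting the batch recursion and using $(I-\gamma\hat T)\hat S^*=\hat S^*Q$, we obtain the stated formula with
$$W=\gamma\sum_{k=0}^{m-1}Q^{m-1-k}(I-M)R^k=\frac\gamma{2\pi i}\oint\omega^m(\omega-Q)^{-1}(I-M)(\omega-R)^{-1}\,d\omega.$$
The integral is over a large circle, and the second equality follows by expanding both resolvents.

*Resolvents.* Let $\Omega=\{\xi\in\mathbb C:|1-\xi|\le4(1-|\xi|)\}$. For a complex unit vector $v$, put $\kappa=\langle Kv,v\rangle_n$ and $l=1+\gamma\langle Bv,v\rangle_n$. Since $B+B^\top=K-\operatorname{diag}K$, we have $2\operatorname{Re}l\ge1+\gamma\kappa$, and so $1/2\le|l|\le2$.

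The quadratic form of $(\omega-R)M^{-1}=(\omega-1)(I+\gamma B)+\gamma K$ at $v$ equals $l(\omega-\xi)$, with $\xi=1-\gamma\kappa/l$. Now
$$1-|\xi|^2=\frac{\gamma\kappa(2\operatorname{Re}l-\gamma\kappa)}{|l|^2}\ge\frac{|1-\xi|}2,$$
so $\xi\in\Omega$. It follows that $\|(\omega-R)^{-1}\|\le4/\operatorname{dist}(\omega,\Omega)$. The same bound holds for $Q$, which is self-adjoint with spectrum in $[0,1]\subset\Omega$.

*Contour.* Consider the closed curve $\omega(\phi)=\exp(1/m-|\phi|/20+i\phi)$, $|\phi|\le\pi$. For $\xi\in\Omega$ and $s=1-|\xi|$,
$$|\omega-\xi|\ge\frac1m-\frac{|\phi|}{20}+s,\qquad|\omega-\xi|\ge|\omega-1|-4s\ge\frac{|\phi|}\pi-4s.$$
Adding four times the first inequality to the second gives $\operatorname{dist}(\omega,\Omega)\ge(1/m+|\phi|)/50$. Both inequalities remain true when $|\omega|$ is increased, so the circle can be deformed to this curve.

On the curve, $|\omega-1|\le C(1/m+|\phi|)$. Therefore $\|(\omega-R)^{-1}\|\le Cm$, and
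$$\gamma(\omega-R)^{-1}K=\big[I-(\omega-1)(\omega-R)^{-1}\big]M^{-1}$$
has norm at most $C$. Together these give $\|(\omega-R)^{-1}K_\lambda\|\le C/\gamma$. In the same way, $\|K_\lambda(\omega-Q)^{-1}\|\le C/\gamma$. Finally,
$$\|K_\lambda WK_\lambda\|\le C\int_{-\pi}^\pi e^{-m|\phi|/20}\,d\phi\le C/m.\qquad\square$$

Take $w=0$, $m=t$ and $U=-K_\lambda W$. For a constant step-size we obtain
$$\hat w_t-\hat v_t=\hat S^*K_\lambda^{-1}U\mathbf y,\tag{6}$$
$$\|U\|\le C\gamma,\qquad\|Ua\|_n\le Ct^{-1}\|K_\lambda^{-1}a\|_n\quad\text{for all }a\in\mathbb R^n.\tag{7}$$

### A.3 Proof of STEP 2

**Proposition A.2.** For the schedule (1) and $\lambda=2^{-J}$, identity (6) holds with a matrix $U$ that does not depend on $\mathbf y$. With $Q_j=(I-\eta_jK)^{m_j}$, it satisfies
$$\|Ua\|_n\le C\lambda\sum_{j=0}^J\eta_j2^j\|Q_{j-1}\cdots Q_0a\|_n\quad\text{for all }a\in\mathbb R^n.\tag{8}$$
In particular, $\|U\|\le C$.

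*Proof.* Run both iterations with the label vector $a$. Let $z_j$ and $\bar z_j=Q_{j-1}\cdots Q_0a$ be the incremental and batch residuals at the start of stage $j$. Let $W_j$ be given by Proposition A.1 for that stage, where $\lambda_j=2^{-j}$.

At the start of stage $j$ the two iterates differ by $-\hat S^*d_j$, where
$$d_0=0,\qquad d_{j+1}=Q_jd_j+W_jz_j,\qquad z_j=\bar z_j+Kd_j.$$
Put $A_j=\sum_{i<j}\eta_i2^i\|z_i\|_n$. Since $\|Q_i\|\le1$ and $\|W_i\|\le C\eta_i2^i$, we have $\|d_j\|_n\le CA_j$. Since $\|K_{\lambda_j}Q_j\|\le\lambda_j$ and $\|K_{\lambda_j}W_j\|\le C\eta_j$, we then have
$$\|K_{\lambda_j}d_{j+1}\|_n\le C\lambda_jA_{j+1}.$$
Thus $\|z_j\|_n\le\|\bar z_j\|_n+C2^{-j}A_j$, which gives
$$A_{j+1}\le(1+C\eta_j)A_j+\eta_j2^j\|\bar z_j\|_n.$$
As $\sum_j\eta_j\le3$, it follows that $A_{J+1}\le C\sum_j\eta_j2^j\|\bar z_j\|_n$. Set $Ua=-K_\lambda d_{J+1}$. $\square$

### A.4 Proof of STEP 3

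Let $\mu=r-1/2$ and $\varepsilon=\mathbf y-\hat Sw^\dagger$, so that $|\varepsilon_i|\le2$.

**Lemma A.3.** Under the hypotheses of Theorem 3.2, there are $\Xi\ge1$ and $h',w'\in\mathcal H$, which are functions of the unordered inputs, such that:

1. $T_\lambda\preceq\Xi^2\hat T_\lambda$ and $\Xi=O_*(1)$;
2. $w^\dagger=\hat T^\mu h'+w'$, with $\|h'\|=O_*(1)$ and $\lambda^{1/2}\|w'\|=O_*(\Phi_\lambda)$;
3. $\operatorname{tr}(KK_\lambda^{-1})=O_*(\lambda^{-b})$;
4. if all $\gamma_k\le1$ and $1\le\lambda\sum_k\gamma_k\le2$, then $\|\hat T_\lambda^{1/2}(\hat v_t-w^\dagger)\|=O_*(\Phi_\lambda)$.

*Proof.* 1. Let $\zeta=\|T_\lambda^{-1/2}(T-\hat T)\|_{HS}$. For every $v$,
$$\|T_\lambda^{1/2}v\|^2\le\|\hat T_\lambda^{1/2}v\|^2+\zeta\|T_\lambda^{1/2}v\|\,\|v\|.$$
So we may take $\Xi=1+\zeta\lambda^{-1/2}$. By (P1), $\zeta=O_*(\lambda^{-1/2}/n+\sqrt{\lambda^{-b}/n})$. This is $O_*(\lambda^{1/2})$ because $n\lambda^{1+b}\ge1$.

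2\. If $\mu\le1/2$, take $h'=\hat T_\lambda^{-\mu}T^\mu h$ and $w'=(\hat T_\lambda^\mu-\hat T^\mu)h'$. By (P2), $\|h'\|\le\Xi$ and $\|w'\|\le\lambda^\mu\Xi$.

If $\mu>1/2$, take $h'=h$ and $w'=(T^\mu-\hat T^\mu)h$. By (P1) and (P2), $\|w'\|=O_*(n^{-\min\{\mu,1\}/2})$. This suffices for $\mu\ge1$. For $1/2<\mu<1$ we have $r(1-\mu)\le1/2$, and hence
$$\lambda^{1/2}n^{-\mu/2}\le(\lambda^r)^{1-\mu}(n^{-1/2})^\mu\le\Phi_\lambda.$$

3\. We have $\operatorname{tr}(KK_\lambda^{-1})\le\Xi^2\frac1n\sum_i\|T_\lambda^{-1/2}x_i\|^2$. The summands are at most $1/\lambda$ and have mean $\mathcal N(\lambda)$. Apply (P1).

4\. Let $P(\sigma)=\prod_k(1-\gamma_k\sigma)$ and $G(\sigma)=(1-P(\sigma))/\sigma$. On $[0,1]$ we have $0\le P\le e^{-\sigma/\lambda}$ and $0\le(\sigma+\lambda)G\le3$. Since $\hat v_t-w^\dagger=-P(\hat T)w^\dagger+G(\hat T)\hat S^*\varepsilon$,
$$\|\hat T_\lambda^{1/2}(\hat v_t-w^\dagger)\|\le C\lambda^r\|h'\|+C\lambda^{1/2}\|w'\|+3\Xi\|T_\lambda^{-1/2}\hat S^*\varepsilon\|.$$
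The vector $\hat S^*\varepsilon$ does not depend on the order. It is an average of i.i.d. terms, which are centered because $w^\dagger$ minimizes $\mathcal E$. By (P1), the last norm is $O_*(\sqrt{\lambda^{-b}/n})$. $\square$

**Proof of Theorem 3.2.** By (5), (6) and Lemma A.3, it remains to bound the expectation of $\Xi^2\langle KK_\lambda^{-1}U\mathbf y,U\mathbf y\rangle_n$. For part 1, this quantity is at most $C\Xi^2\gamma^2$ for every order, by (7).

For parts 2 and 3, split $\mathbf y=\hat Sw^\dagger+\varepsilon$. Given the inputs, $U$ is fixed, and the reordered $\varepsilon_i$ are independent and centered, with variance at most one. Hence
$$\mathbb E\big[\langle KK_\lambda^{-1}U\varepsilon,U\varepsilon\rangle_n\mid\text{inputs}\big]\le\|U\|^2\operatorname{tr}(KK_\lambda^{-1})/n=O_*(\Phi_\lambda^2).$$

We turn to the signal. In part 2, use (7), the identity $K_\lambda^{-1}\hat S=\hat S\hat T_\lambda^{-1}$ and $1/t\le\lambda$:
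$$\|U\hat Sw^\dagger\|_n\le\frac Ct\Big(\max\{1,\lambda^{r-1}\}\|h'\|+\lambda^{-1/2}\|w'\|\Big)=O_*(t^{-1}+\Phi_\lambda).$$

In part 3, the step-sizes before stage $j$ add up to $2^j-1$. Therefore
$$\|Q_{j-1}\cdots Q_0\hat Sw^\dagger\|_n\le C2^{-jr}\|h'\|+C2^{-j/2}\|w'\|.$$
Inserting this in (8), with $\eta_j\le\min\{1,4\cdot2^j\varpi_j/t\}$, gives
$$\|U\hat Sw^\dagger\|_n\le C\frac\lambda t\sum_{j=0}^J\varpi_j2^{j(2-r)}\|h'\|+C\lambda^{1/2}\|w'\|.$$
The sum is at most $C$ if $r>2$, and at most $(J+1)^3$ if $r=2$. If $r<2$, it is at most $C\lambda^{r-2}$, and $\lambda^{r-1}/t\le\lambda^r$. $\square$

### A.5 Proof of STEP 4

We use the following observation repeatedly. For a unit vector $x$, $m$ consecutive updates on the same example $(x,y)$ send $w$ to
$$w-\theta(\langle w,x\rangle-y)x,\qquad\theta=1-(1-\gamma/n)^m\in[0,1].$$
We call this a *run* with parameter $\theta$.

Let $0<\nu\le1/32$ and $\beta=1-\nu$. In a plane of $\mathcal H$, take $x_A=(1,0)$ with probability $2/3$ and $x_B=(\sqrt\beta,\sqrt\nu)$ with probability $1/3$. On this plane $T$ has trace $1$ and determinant $2\nu/9$, so its smaller eigenvalue $\sigma$ lies in $[\nu/5,\nu/2]$.

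Let $w^\dagger$ be a corresponding eigenvector, normalized by $\|Sw^\dagger\|_\rho=v:=\sigma^r\le1/8$. The matrix of $L$ has positive entries, so its top eigenfunction is positive and $Sw^\dagger$ takes opposite signs at the two points. We choose $\langle w^\dagger,x_A\rangle\ge0\ge\langle w^\dagger,x_B\rangle$. Let $\rho_\nu$ be uniform on
$$\big(x_A,\langle w^\dagger,x_A\rangle-\tfrac12\big),\qquad\big(x_B,\langle w^\dagger,x_B\rangle\big),\qquad\big(x_A,\langle w^\dagger,x_A\rangle+\tfrac12\big).$$
We have $|\langle w^\dagger,x_A\rangle|\le\sqrt{3/2}\,v$ and $|\langle w^\dagger,x_B\rangle|\le\sqrt3\,v$. Hence $\rho_\nu\in\mathcal P$, and the three points are listed by increasing label. Let $n_1,n_2,n_3$ be their counts in the sample, and let $\delta=\max_i|3n_i/n-1|$.

**Lemma A.4.** There are an affine function $V$, with $V(w)^2\le5\Delta(w)$ and $V(0)\ge v$, and an absolute constant $C_0$ such that the following holds for the sample sorted by label. Let $\theta=1-(1-\gamma_k/n)^{n/3}$. If $V(\hat w_k)\ge\ell\ge0$, then
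$$V(\hat w_{k+1})\ge\ell+\nu\Big(\frac{\theta^2}8-\theta(\ell+C_0\delta)\Big).\tag{9}$$
Moreover, $V(\hat u_k^i)\ge\min\{V(\hat w_k),V(\hat w_{k+1})\}$ for every $i$.

*Proof.* Write $w-w^\dagger=(p,s\sqrt{\beta/\nu})$. The prediction error is $p$ at $x_A$ and $q=\sqrt\beta(p+s)$ at $x_B$. An epoch consists of three runs:
$$p\leftarrow p-\theta_1(p+\tfrac12);\qquad(p,s)\leftarrow(p,s)-\theta_2(p+s)(\beta,\nu);\qquad p\leftarrow p-\theta_3(p-\tfrac12).$$
At $w=0$ we have $p\le0\le q$, $|p|\le1/2$ and $v\le s\le4v\le1/2$. Each run replaces a coordinate by a convex combination of itself and one of $\pm\frac12,-p,-s$. So $|p|,|s|\le1/2$ at all times.

Let $\alpha$ be the positive root of $\alpha^2\beta\nu+\alpha(1+2\beta)=1$, and set
$$V=s-\alpha\nu p=q/\sqrt\beta-(1+\alpha\nu)p.$$
Then $V(0)\ge v$. Since $\Delta=\frac23p^2+\frac13q^2$, the Cauchy–Schwarz inequality gives $V^2\le5\Delta$.

Write the increment of $V$ over the epoch as $\nu\Psi$. Suppose first that $\theta_1=\theta_2=\theta_3=\theta$, and put $u=1-\theta$. After the first run, $p+s$ has the value
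$$m=(u+\alpha\nu)p-\theta/2+V,$$
where $p$ and $V$ denote the values at the start of the epoch. Over the epoch, $s$ changes by $-\nu\theta m$, and $p$ changes by $\theta[\theta/2-(1+u)p-u\beta m]$. The equation for $\alpha$ gives
$$\alpha(1+u)-(1-\alpha\beta u)(u+\alpha\nu)=\alpha\beta\theta^2.$$
Consequently,
$$\Psi=-\theta(1-\alpha\beta u)V+\theta^2\Big[\tfrac12(1-\alpha-\alpha\beta u)+\alpha\beta\theta p\Big].$$
Since $p\ge-1/2$ and $\alpha\le1/(1+2\beta)$, the bracket is at least $\frac12(1-\alpha-\alpha\beta)\ge1/8$. So $\Psi\ge\theta^2/8-\theta V$ when $V\ge0$.

In general $|\theta_i-\theta|\le\delta\theta$, because the parameter of a run is a concave nondecreasing function of its length and vanishes at zero. The quantity $\Psi$ is a fixed polynomial in $\theta_1,\theta_2,\theta_3,p,s,\alpha,\beta$, all of which lie in $[-1,1]$. It therefore changes by at most $C_0\delta\theta$. As $\nu\theta\le1$, the resulting lower bound on $V(\hat w_{k+1})$ is nondecreasing in $V(\hat w_k)$, and (9) follows.

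For the last claim, $V$ is nondecreasing along the first run, monotone along the second and nonincreasing along the third. $\square$

**Remark A.5.** Replace the third point $(x,y)$ by $(-x,-y)$. This changes neither the updates nor the risk, and it preserves Assumptions 1 and 2. The same order is now obtained by sorting on the first coordinate of the input. Without Assumption 3, therefore, input-based orders also have the rate (2).

### A.6 Proof of STEP 5

Let $0<\lambda\le1/8$. Take $x_A=(\sqrt{1-\lambda},\sqrt\lambda)$ and $x_B=(\sqrt{1-\lambda},-\sqrt\lambda)$ with equal probability, and noiseless labels $y=\langle w^\dagger,x\rangle$. Let $p,q$ be the prediction errors at $x_A,x_B$, and let $D=(q-p)/2$. The nonzero eigenvalues of $L$ are $1-\lambda$ and $\lambda$. Choose $w^\dagger$ so that, at $w=0$,
$$(p_0+q_0)/2=(1-\lambda)^r/2,\qquad D_0=\lambda^r/2.$$
This distribution is in $\mathcal P$, and $q_0\ge\frac12(7/8)^r$. Sort the sample by decreasing second coordinate.

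We work on the event that $x_A$ occurs at least as often as $x_B$, which has probability at least $1/2$. Every iterate is reached by some complete epochs and at most one incomplete epoch. Number them $j=0,1,\dots$. Let $\theta_j$ be the parameter of the run on $x_A$ in epoch $j$, and let $q_j$ be the value of $q$ at its start.

With $\bar\gamma_j=\min\{1,\gamma_j\}$, we have $\theta_j\le\bar\gamma_j$. For a complete epoch we also have $\theta_j\ge1-e^{-\gamma_j/2}\ge\bar\gamma_j/3$.

**Lemma A.6.** On this event, every iterate has $q,D\ge0$ and
$$q\ge q_0\Big(1-2\sum_j\theta_j\Big).\tag{10}$$
If $\lambda\sum_j\theta_j\le1/8$, then also
$$D\ge\frac{\lambda^r}4+\frac\lambda4\sum_j\theta_j^2q_j,\qquad q+D\ge c\Big(\lambda^r+\frac\lambda t\Big).\tag{11}$$
Moreover, $\Delta\ge(q+D)^2/5$ at every point of $\mathcal H$.

*Proof.* Put $\chi=\langle x_A,x_B\rangle=1-2\lambda$. An epoch, complete or not, is a run on $x_A$ with parameter $\theta$ followed by a run on $x_B$ with parameter $\theta'\le\theta$. Substituting $p=q-2D$, its effect is
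$$q_+=(1-\theta')\big[(1-\chi\theta)q+2\chi\theta D\big],$$
$$D_+=\big[1-2\lambda\theta(1+\chi\theta')\big]D+\lambda\big[\theta-\theta'(1-\chi\theta)\big]q.$$
All the coefficients are nonnegative, so $q,D\ge0$ is preserved. Furthermore,
$$q_+\ge(1-\theta)^2q,\qquad D_+\ge(1-4\lambda\theta)D+\tfrac\lambda2\theta^2q.$$
These inequalities give (10) and the first bound in (11).

For the second bound, we may assume $q<q_0/2$. Then $\sum_j\theta_jq_j\ge q_0/4$, because $q_{j+1}\ge q_j-2\theta_jq_j$. Noiseless updates do not increase the distance to $w^\dagger$, so $q_j\le\|w^\dagger\|\le1$. There are at most $t$ terms, and the Cauchy–Schwarz inequality yields
$$\sum_j\theta_j^2q_j\ge\frac{q_0^2}{16t}.$$
The last claim follows from $\Delta=(p^2+q^2)/2$ and $q+D=(3q-p)/2$. $\square$

Given $\Lambda\ge1$, call an iterate *late* if the step-sizes of the epochs completed by that time add up to at least $\Lambda$.

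**Lemma A.7.** Let $\Lambda^b\le n/8$, and suppose that a scheme gives weight at least $1/2$ to late iterates. Then there is $\rho\in\mathcal P$ such that $\mathbb E\,\Delta(\hat w)\ge c\Lambda^b/n$ for every input-based order.

*Proof.* Let $d=\lfloor\Lambda^b\rfloor$. Take $x$ uniform on $\{\sqrt{d/\Lambda}\,e_j:1\le j\le d\}$, with $(e_j)$ orthonormal, and let $y$ be an independent uniform sign. Then $w^\dagger=0$ and $\mathcal N(\lambda)=d/(1+\lambda\Lambda)\le\lambda^{-b}$.

Let $n_j$ be the count of the $j$-th input, and let $f_j$ be the prediction there. An update on this input replaces $f_j$ by $(1-s)f_j+sy_i$, where $s=\gamma_kd/(n\Lambda)\le1$. So $f_j$ is always a combination of $n_j$ labels, with nonnegative coefficients that depend only on the inputs. For a late iterate these coefficients add up to at least $1-e^{-n_jd/n}$.

By Chebyshev's inequality, $n_jd/n\in[1/2,3/2]$ with probability at least $1/2$. On that event the coefficients of the output add up to at least $1/6$, so
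$$\mathbb E[f_j^2\mid\text{inputs}]\ge\frac1{36n_j}\ge c\,\frac dn.$$
The claim follows from $\Delta=\frac1d\sum_jf_j^2$. $\square$

### A.7 STEP 6: proof of the main results

**Proof of Theorem 3.1.** 1. Take $n$ large enough that $\gamma\le1$, and put $\lambda=1/\Gamma$. By (P1) and the Borel–Cantelli lemma, almost surely
$$\|T-\hat T\|+\|\hat S^*\mathbf y-S^*g_\rho\|=O\big(\sqrt{\log n/n}\big).$$
By (5)–(7), for all orders,
$$\|S(\hat w_t-\hat v_t)\|_\rho^2\le C\gamma^2(1+\Gamma\|T-\hat T\|)\to0.$$
Let $v_k$ be the gradient descent iterates on $\mathcal E$, given by $v_0=0$ and $v_{k+1}=v_k+\gamma S^*(g_\rho-Sv_k)$. By spectral calculus, $\|v_k\|\le\sqrt\Gamma$ for $k\le t$, and $\Delta(v_t)\le\|e^{-\Gamma L}g_\rho\|_\rho^2\to0$. Subtracting the two batch recursions gives
$$\|\hat v_t-v_t\|\le\Gamma\big(\sqrt\Gamma\|T-\hat T\|+\|\hat S^*\mathbf y-S^*g_\rho\|\big)\to0.$$

2\. Use $\rho_{1/32}$. Along a subsequence, $\theta\ge1-e^{-\gamma(n)/3}\ge\theta_*>0$. Almost surely, $C_0\delta\le\theta_*/16$ for large $n$. With $\ell=\min\{v,\theta_*/16\}$, Lemma A.4 and induction show that $V\ge\ell$ at every iterate. The same then holds on their convex hull, where $\Delta\ge\ell^2/5$. $\square$

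**Proof of Theorem 3.3.** Set $\Lambda_1=n^{1/(2r+b)}$ and $\Lambda_2=(n/t^2)^{1/(2+b)}$. Both are at most $n^{1/(1+b)}$, and
$$\frac{\Lambda_1^b}n=\Lambda_1^{-2r}=n^{-\frac{2r}{2r+b}},\qquad\frac{\Lambda_2^b}n=(\Lambda_2t)^{-2}=(nt^b)^{-\frac2{2+b}}.$$

*Upper bounds.* For (2), apply Theorem 3.2(1) with $1/\lambda=\min\{t^{1/(r+1)},\Lambda_1\}$. For (3), apply Theorem 3.2(2) with $1/\lambda=\min\{t,\Lambda_1\}$. For (4), apply Theorem 3.2(3), with $2^J$ the largest power of two not exceeding $\min\{t/16,\max\{\Lambda_1,\Lambda_2\}\}$. If $t<16$, the zero estimator suffices.

*Lower bounds for input-based orders.* Fix a scheme. In Lemma A.6, the function $q+D$ is affine and is nonnegative at every iterate. Lower bounds on it therefore pass to the output.

With $\lambda=1/(8t)$, the bound (11) applies to all iterates. The risk is then at least $c(t^{-2r}+t^{-4})$.

Next, let $\Lambda\ge1$ with $\Lambda^b\le n/8$. If the late iterates have weight at least $1/2$, use Lemma A.7. Otherwise take $\lambda=1/(16\Lambda)$. An iterate that is not late has $\sum_j\theta_j\le\Lambda+1\le2\Lambda$, so (11) applies to it. In both cases the worst-case risk is at least
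$$c\min\big\{\Lambda^b/n,\ \Lambda^{-2r}+(\Lambda t)^{-2}\big\}.$$
The choice $\Lambda=\Lambda_1$ is allowed because $\Lambda_1^b\le\sqrt n\le n/8$. It gives the first term of (2), (3) and (4). If $t^2\le n$, the choice $\Lambda=\Lambda_2$ gives the last term of (4). If $t^2>n$, that term is at most $1/n$ and is dominated by the first. This proves (4).

*Non-increasing schedules.* For (3) it remains to prove the lower bound $ct^{-2}$. If $\sum_j\bar\gamma_j\le1/4$, then (10) gives $q\ge q_0/2$ at every iterate, and we are done.

Otherwise, let $j_*$ be the first index with $\sum_{j\le j_*}\bar\gamma_j\ge1/8$, and let $\gamma_*=\bar\gamma_{j_*}$. By monotonicity, $\sum_j\bar\gamma_j\le1/8+t\gamma_*$, so $t\gamma_*>1/8$. Take
$$\lambda=\frac1{8(1+t\gamma_*)}\ge\frac1{72\,t\gamma_*}.$$
Then (11) applies to all iterates. By (10), $q_j\ge3q_0/4$ for $j\le j_*$.

Consider an iterate with $q<q_0/2$. By (10) it has $\sum_j\theta_j>1/4$, so there are two cases.

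- If epoch $j_*$ has been completed, then $\sum_j\theta_j^2q_j\ge\frac{3q_0}4\cdot\frac{\gamma_*}9\sum_{j\le j_*}\bar\gamma_j\ge c\gamma_*$.
- If the iterate lies inside epoch $j_*$, then $\theta_{j_*}>1/8$, and again $\sum_j\theta_j^2q_j\ge c\ge c\gamma_*$.

In both cases (11) gives $D\ge c\lambda\gamma_*\ge c/t$. Hence $q+D\ge c/t$ at every iterate, and (3) follows.

*Lower bound for sorting by label.* Use $\rho_\nu$ with $\nu=t^{-1/(r+1)}/32$. Then $v\asymp t^{-r/(r+1)}$ and $\nu v\le1/(32t)$. Since $\mathbb E\delta^2\le6/n$, we have $\delta\le\sqrt{12/n}$ with probability at least $1/2$.

If $v<C_0\sqrt{12/n}$, the second term of (2) is at most $C/n$ and is dominated by the first. Otherwise $C_0\delta\le v$ on that event. For $0\le\ell\le v$ and any step-size, the right side of (9) is then at least
$$\ell+\nu\min_{\theta}\big(\theta^2/8-2v\theta\big)=\ell-8\nu v^2.$$
By induction, $V(\hat w_k)\ge v-8\nu v^2k\ge v/2$ for all $k\le t$. By Lemma A.4 the same bound holds at the inner iterates, and hence at every convex combination. So $\Delta(\hat w)\ge v^2/20$ with probability at least $1/2$. The event does not depend on the step-sizes or on the weights, which may therefore depend on the data. This proves (2). $\square$

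**Proof of Corollary 3.4.** Let $\Lambda=n^{1/(2+b)}$, with $n$ large. For the upper bound, apply Theorem 3.2(2) with $t=\lceil\Lambda/\gamma\rceil$. For the lower bound, if $\gamma t\ge\Lambda$, then $\hat w_t$ is late and Lemma A.7 gives $c\Lambda^b/n=c\Lambda^{-2}$. If $\gamma t<\Lambda$, then (3) gives $ct^{-2}\ge c\gamma^2\Lambda^{-2}$. $\square$
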